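\documentclass[final,3p,onecolumn,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\weak}[1]{|#1|_{\mathrm{w}}}
\newcommand{\st}{\mathrm{s}}
\newcommand{\hcs}{\mathrm{HCS}}
\newcommand{\fin}{\mathrm{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{Reachable states and the largest Mpemba effect in the Boltzmann equation for weakly inelastic hard spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the first Sonine approximation, no protocol of a stochastic thermostat takes the excess kurtosis of an initially steady granular gas outside the interval between its Gaussian and homogeneous-cooling values. We study this constraint for the full, spatially homogeneous Boltzmann--Fokker--Planck equation for three-dimensional hard spheres, without any closure. For restitution coefficients $\alpha$ close enough to $1$ and unrestricted heating, we prove that the reachable values of the kurtosis fill exactly that open interval, at every final temperature. The same holds for the cooling rate and for any fixed number of higher Sonine coefficients. For bounded heating, we find the limiting shape of the reachable set as $\alpha\to1$. In the same limit, and for a bounded ratio of final to initial temperature, we determine the largest Mpemba effect: the initial and reversed relative temperature gaps add up to at most $[C_*+o(1)](1-\alpha^2)^2$. The constant $C_*$ is sharp and exceeds its first Sonine value by more than $13\%$. Some restriction on $\alpha$ is necessary, since we also prove that the kurtosis constraint is false for $\alpha$ slightly below $1/\sqrt2$.
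\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In the Mpemba effect, the hotter of two samples overtakes the colder one while both relax under the same conditions~\cite{mpemba,luraz}. Lasanta \emph{et al.}~\cite{lasanta} found a kinetic mechanism for it in granular gases. The cooling rate depends on the shape of the velocity distribution function (VDF), so a difference in shape can make up for a difference in temperature. The shape records the previous driving, as it does in the Kovacs effect~\cite{kovacs}. How large the Mpemba effect can be therefore depends on which shapes can be prepared.

R\'ios-Monje, Patr\'on-Castro, Plata, S\'anchez-Rey and Prados~\cite{source} addressed this question for the stochastic thermostat, following earlier work on optimal control~\cite{prados}. They showed that the excess kurtosis $a_2$ stays between $0$ and its value $a_2^{\hcs}$ in the homogeneous cooling state (HCS). The two ends are approached by very strong heating and by free cooling. The revised version of their paper prescribes the final temperature, replaces the one-bang protocols of the first version with two-bang ones, and examines the resulting Mpemba effect. Their theory concerns the first Sonine approximation, which is a system of two ordinary differential equations.

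That approximation does not settle the problem for the kinetic equation. Higher Sonine coefficients are of the same order in the inelasticity as $a_2$, and they are known to shift its value~\cite{bp,santos}. A protocol might exploit them to push $a_2$ past either end. Mpemba crossings have been computed exactly for Maxwell models, whose moment equations close~\cite{biswas}. For hard spheres, the closest rigorous results are those of Mischler and Mouhot~\cite{mm1,mm2} on the uniqueness and stability of the HCS and of the steady state at weak inelasticity. They concern zero or constant driving, whereas the driving here may be arbitrarily strong and may vary arbitrarily fast.

The aim of this work is to remove the closure, for homogeneous states in three dimensions. For all restitution coefficients $\alpha$ in an interval $(\alpha_0,1)$ and unrestricted heating, we determine exactly the reachable values of the kurtosis and of the cooling rate at each temperature (Theorem~\ref{thm:main}). In the limit $\alpha\to1$, we obtain the reachable set for bounded heating (Theorem~\ref{thm:finite}). We also obtain the sharp size of the Mpemba effect in that limit, when the final temperature is at most a fixed multiple of the initial one (Theorem~\ref{thm:mpemba}). We do not compute $\alpha_0$. However, we show that the constraint of Ref.~\cite{source} fails for the kinetic equation just below $\alpha_c=1/\sqrt2$ (Theorem~\ref{thm:fail}).

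The main ingredient is a sign property. In the Sonine basis, the thermostat is diagonal, while linearised elastic collisions couple all pairs of modes with the same sign. The infinite linearised hierarchy is thus cooperative~\cite{smith} for every protocol. The matrix elements come from the classical generating-function method~\cite{cc}; see Ref.~\cite{karlin} for a recent operator treatment. To reach the nonlinear equation, we adapt the operator splitting of Gualdani, Mischler and Mouhot~\cite{gmm} and the two-norm perturbation argument of Keller and Liverani~\cite{kl}, with estimates independent of the driving.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:opt} determines the reachable states. The Mpemba effect is analysed in Section~\ref{sec:mpemba} and the neighbourhood of $\alpha_c$ in Section~\ref{sec:fail}. Section~\ref{sec:disc} discusses the results. The appendices contain the collision integrals and the linear estimates.

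\section{The Model}\label{sec:model}

We consider a homogeneous gas of hard spheres in three dimensions and set $\eps=1-\alpha^2>0$. A collision with unit normal $\omega$ changes the velocities $v,w$ into
\[
v'=v-\tfrac{1+\alpha}{2}[(v-w)\cdot\omega]\,\omega,\qquad
w'=w+\tfrac{1+\alpha}{2}[(v-w)\cdot\omega]\,\omega .
\]
Write $\mean{\psi,f}=\int\psi f\,dv$. The symmetrised collision operator is defined by
\[
\mean{\psi,Q_\alpha(f,h)}=\frac12\iiint b\,f(v)h(w)\,[\psi(v')+\psi(w')-\psi(v)-\psi(w)]\,d\omega\,dv\,dw,
\qquad b=\frac{\sqrt\pi}{2}|(v-w)\cdot\omega|,
\]
where $d\omega$ is the uniform probability on the sphere. Let $M_T$ be the centred Gaussian with variance $T$ per component, and let $M=M_1$.

The VDF $f$ is a centred probability density. Its temperature is $T=\mean{v^2,f}/3$ and its shape is $g(v)=T^{3/2}f(T^{1/2}v)$. The cooling rate is $T^{1/2}\zeta[g]$, where
\[
\zeta[g]=\frac{\eps}{3}R[g],\qquad R[g]=R(g,g),\qquad
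R(g,h)=\frac{\iint|v-w|^3g(v)h(w)\,dv\,dw}{\iint|v-w|^3M(v)M(w)\,dv\,dw}.
\]
Let $\ell_n(v)=L_n^{(1/2)}(v^2/2)$ be the Sonine polynomials and $N_n=\mean{\ell_n^2,M}$, so that $N_2=15/8$ and $N_3=35/16$. The Sonine coefficients are $a_n[g]=\mean{\ell_n,g}/N_n$. In particular, $a_2[g]=\mean{v^4,g}/15-1$ is the excess kurtosis of a shape $g$.

Under constant white-noise heating, a non-equilibrium steady state (NESS) exists in the Schwartz class $\mathcal S$ for every $\alpha\in(0,1)$~\cite{gpv}. Let $g^\st$ be its shape and $\zeta^\st=\zeta[g^\st]$. The controlled equation is
\begin{equation}\label{eq:bfp}
\partial_tf=Q_\alpha(f,f)+\tfrac12\zeta^\st\chi(t)\Delta f,\qquad f(0)=g^\st .
\end{equation}
As in Ref.~\cite{source}, a constant intensity $\chi$ corresponds to the steady temperature $\chi^{2/3}$. A \emph{protocol} is a locally bounded measurable function $\chi\ge0$. We extend it to negative times by $\chi=1$, with $f=g^\st$.

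Put $[v]=1+|v|$, and let $L^1_j$ be the space with norm $\|h\|_j=\int[v]^j|h|\,dv$. Solutions are understood to be non-negative and continuous in time with values in every $L^1_j$. They are unique (\ref{app:lin}). They exist for piecewise constant protocols~\cite{gpv,mmr}, which are the only ones we construct. A state is \emph{reachable} if it equals $f(t)$ for some protocol and some finite $t$.

In the time $\tau$ defined by $d\tau=T^{1/2}dt$, Eq.~\eqref{eq:bfp} becomes
\begin{equation}\label{eq:scaled}
\partial_\tau g=Q_\alpha(g,g)-\tfrac12\zeta[g]\,\nabla\cdot(vg)+uFg,\qquad
\frac{d\ln T}{d\tau}=2u-\zeta[g],\qquad u=\frac{\zeta^\st\chi}{2T^{3/2}},
\end{equation}
where $Fg=\Delta g+\nabla\cdot(vg)$. We write $W(\sigma,\tau)=\int_\sigma^\tau u$ for the accumulated heating. The HCS shape $g^\hcs$ is a stationary solution of the first equation with $u=0$.

We use the following results of Mischler and Mouhot, Theorem~1.1(i,ii) of Ref.~\cite{mm1} and Theorem~1.3(i,ii) of Ref.~\cite{mm2}. For $\alpha$ close to $1$, the centred HCS and NESS of unit mass are unique up to dilation. Suitably dilated, they form $C^1$ paths in $\alpha$, up to a Maxwellian at $\alpha=1$, with values in $W^{j,1}\cap L^1(e^{c|v|})$ for every $j$ and some $c>0$. Interpolation and rescaling to unit temperature then show that
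\begin{equation}\label{eq:mm}
(g^\st-M)/\eps\quad\text{and}\quad(g^\hcs-M)/\eps\quad\text{converge in $\mathcal S$ as }\eps\to0 .
\end{equation}
By uniqueness, both shapes and all reachable states are isotropic for these $\alpha$.

Below, $c$ and $C$ are positive constants independent of $\alpha$ and of the protocol. The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in the protocol and in time, and $o(\cdot)$ refers to $\eps\to0$.

\section{Optimal preparation of the Mpemba effect}\label{sec:opt}

Our main result holds at fixed inelasticity and has no error term.

\begin{theorem}\label{thm:main}
For every $n_0\ge2$ there is $\alpha_0<1$ such that, for $\alpha_0<\alpha<1$, every reachable state satisfies
\begin{equation}\label{eq:main}
a_n[g^\hcs]<a_n[g]<0\quad(2\le n\le n_0),\qquad R[g^\hcs]<R[g]<1 .
\end{equation}
Moreover, if $\mathcal O$ is any one of $a_2,\dots,a_{n_0},R$, the set of reachable pairs $(T,\mathcal O[g])$ is exactly
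\[
(0,\infty)\times\bigl(\mathcal O[g^\hcs],\mathcal O[M]\bigr).
\]
Each such pair is reached with at most three stages of constant driving.
\end{theorem}

\subsection{Sign structure of the Sonine hierarchy}

Let $L=2Q_1(M,\cdot)$ be the linearised elastic operator, and let $U_0(\tau,\sigma)$ be the propagator of $L+uF$. Let $H$ be the space of isotropic $h\in L^2(M^{-1})$ with $\mean{1,h}=\mean{v^2,h}=0$. The functions $M\ell_n$, $n\ge2$, form an orthogonal basis of $H$, and $F(M\ell_n)=-2nM\ell_n$. In this basis, $U_0$ solves
\begin{equation}\label{eq:hier}
N_m\frac{da_m}{d\tau}=-\sum_{n\ge2}D_{mn}a_n-2muN_ma_m,\qquad D_{mn}=-\mean{\ell_m,L(M\ell_n)} .
\end{equation}
Inelasticity drives the shape away from $M$ through the source
\[
S_\eps=Q_\alpha(M,M)-\tfrac{\eps}{6}\nabla\cdot(vM).
\]
The linearisation of $R$ at $M$ is $\mean{\rho,h}=2R(M,h)$, which defines the function $\rho$. In \ref{app:gen} we show that $S_\eps=\eps S+O(\eps^2)$, both in $H$ and in $\mathcal S$, and that
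\begin{align}
\sum_{m,n}D_{mn}x^my^n&=\sqrt{1-\frac{x+y}{2}}\;\frac{x^2y^2}{(1-xy)^2},\label{eq:genD}\\
\sum_n\mean{\ell_n,S_\eps}y^n&=\frac{\eps y}{2}\left[\frac{\sqrt{1-y/2}}{1-\eps y/2}-1\right],\qquad
\sum_n\mean{\rho,M\ell_n}x^n=2\left(1-\frac x2\right)^{3/2}.\label{eq:genS}
\end{align}
Every Taylor coefficient of $\sqrt{1-z}$ is negative, except the constant one. The constant contributes only to the diagonal of $D$. Hence, for $m,n\ge2$,
\begin{equation}\label{eq:signs}
D_{mn}<0\quad(m\ne n),\qquad a_n[S]<0,\qquad \mean{\rho,M\ell_n}>0 .
\end{equation}
For $h\in H$, we write $h\succeq0$ if $a_n[h]\ge0$ for all $n$. We also set $\Lambda_n=D_{nn}/N_n$.

\begin{lemma}\label{lem:pos}
The top of the spectrum of $L$ on $H$ is a simple isolated eigenvalue $-\lambda$, with $0<\lambda\le8/15$. Its normalised eigenfunction $\Phi$ can be chosen with $a_n[\Phi]>0$ for all $n\ge2$. If $U_0=U_0(\tau,\tau-s)$ and $W=W(\tau-s,\tau)$, then $\|U_0\|_{H\to H}\le e^{-\lambda s-4W}$, and
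\begin{equation}\label{eq:comp}
e^{-\Lambda_ns-2nW}a_n[h]\le a_n[U_0h]\le e^{-4W}a_n[e^{sL}h]\qquad\text{for }h\succeq0 .
\end{equation}
\end{lemma}

\begin{proof}
In $L^2(M^{-1})$, the operator $L$ is self-adjoint and non-positive, and its kernel is given by the collision invariants. It differs by a compact operator from multiplication by $-\nu$, where $\nu(v)=\iint bM(w)\,d\omega\,dw\ge1/\sqrt2$~\cite{grad}. The Rayleigh quotient of $M\ell_2$ for $-L$ is $\Lambda_2=8/15<1/\sqrt2$. Thus $-\lambda$ is an isolated eigenvalue and $0<\lambda\le8/15$.

Truncate Eq.~\eqref{eq:hier} at a finite order. By Eq.~\eqref{eq:signs}, the truncated system preserves positivity. Dropping its off-diagonal terms gives the first inequality in Eq.~\eqref{eq:comp}. The variables $e^{4W}a_m$ solve the undriven system with the additional damping $(2m-4)u\ge0$, which gives the second. The energy estimate gives the norm bound. These Galerkin solutions converge weakly in $H$ to the solution of the full equation, so all three bounds persist.

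For $u=0$ and $h\succeq0$, the terms omitted by a truncation are non-negative. Therefore $e^{sL}$ dominates each of its truncations entry by entry, and all its entries are strictly positive for $s>0$. The Perron--Frobenius theorem for positivity improving self-adjoint operators (Theorem~XIII.43 of Ref.~\cite{rs}) gives the simplicity of $-\lambda$ and the positivity of $\Phi$.
\end{proof}

The first-order responses with and without driving are
\[
\bar h(\tau)=\int_{-\infty}^\tau U_0(\tau,\sigma)S\,d\sigma,\qquad h^\hcs=\int_0^\infty e^{sL}S\,ds .
\]
Applying Eq.~\eqref{eq:comp} to $-S$ gives, for every protocol,
\begin{equation}\label{eq:order}
h^\hcs\preceq\bar h(\tau)\preceq0 .
\end{equation}
This is the first-order form of Eq.~\eqref{eq:main}. Both ends can be approached arbitrarily closely, so the nonlinear corrections must be compared with the distance to each end.

\subsection{Estimates that are uniform in the protocol}

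Fix $k=2n_0+2\ge6$ and write $\|\cdot\|=\|\cdot\|_k$. Let $X$ be the space of isotropic $h\in L^1_k$ with $\mean{1,h}=\mean{v^2,h}=0$. The weak norm $\weak h$ is the supremum of $|\mean{\psi,h}|$ over all $\psi$ whose derivatives of order $0$, $1$ and $2$ are bounded by $1$.

We use the following fact repeatedly. If $\|h\|$ stays bounded and $\weak h\to0$, then $\mean{\psi,h}\to0$ uniformly over any locally equicontinuous family with $|\psi|\le C[v]^{k-1}$. To see this, cut off and mollify $\psi$.

Differences of solutions are governed by operators of the form
\begin{equation}\label{eq:calL}
\calL h=2Q_\alpha(G,h)-\beta\,\nabla\cdot(vh)+Eh+uFh .
\end{equation}
Here $G(\tau)$ is a probability density with locally bounded moments of all orders, $\beta(\tau)$ is a number, and $E(\tau)$ is a rank-one operator with fixed range in $\mathcal S$. Let $U(\tau,\sigma)$ be the propagator of $\calL$. On the time interval considered, put
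\[
\eta=\sup_\tau\bigl(\eps+\|G-M\|_{k+1}+|\beta|+\|E\|_{L^1_k\to L^1_k}\bigr).
\]
The next lemma is proved in \ref{app:lin} for any integer $k\ge6$.

\begin{lemma}\label{lem:lin}
Let $\kappa=2/3$. There are $\mu>0$ and $\lambda'\in(\lambda,\kappa)$ such that the following holds for small $\eta$. The smallness threshold and all constants are independent of $u\ge0$. Propagators act over a time $s$, with accumulated heating $W$.
\begin{itemize}
\item[a.] We have $\|Uh\|\le Ce^{Cs}\|h\|$. If $\partial_\tau h=\calL h+q$, then
\[
\|h(\tau)\|\le Ce^{-\kappa(\tau-\tau_0)}\|h(\tau_0)\|+C\int_{\tau_0}^\tau e^{-\kappa(\tau-\sigma)}\bigl(\weak{h(\sigma)}+\|q(\sigma)\|\bigr)\,d\sigma .
\]
\item[b.] For $s\le r$, we have $\weak{Uh-U_0h}\le C_r\eta\|h\|$ and $\weak{U_0h-e^{sL}h}\le C_rW\|h\|$.
\item[c.] For $h\in X$,
\[
\|U_0h\|\le Ce^{-\lambda s}\|h\|,\qquad \|e^{sL}h-e^{-\lambda s}p(h)\Phi\|\le Ce^{-\lambda's}\|h\| .
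\]
The bounded functional $p$ extends the scalar product with $\Phi$ in $H$. On bounded subsets of $X$, both $p$ and $e^{sL}$ are continuous for the weak norm, the latter uniformly for bounded $s$.
\item[d.] If $U$ leaves $X$ invariant, then $\|Uh\|\le Ce^{-\mu s}\|h\|$ for $h\in X$.
\end{itemize}
\end{lemma}

Let $g_0$ be either $M$ or $g^\hcs$. By Eq.~\eqref{eq:scaled}, the difference $h=g-g_0\in X$ solves $\partial_\tau h=\calL h+q$, with
\begin{equation}\label{eq:diff}
G=\frac{g+g_0}{2},\quad\beta=\frac{\zeta[g]}{2},\quad Eh=-\frac\eps3R(G,h)\,\nabla\cdot(vg_0),\quad
q=\begin{cases}S_\eps,&g_0=M,\\ uFg^\hcs,&g_0=g^\hcs.\end{cases}
\end{equation}
The propagator leaves $X$ invariant, because $\mean{v^2,Eh}=2\eps R(G,h)=-\mean{v^2,2Q_\alpha(G,h)}$.

Take $g_0=M$. As long as $\|g-M\|\le\eps^{1/2}$, all moments of $g$ are bounded independently of the protocol, by Eq.~\eqref{eq:mom} below. Interpolation gives $\eta\le C\eps^{1/4}$. Then Lemma~\ref{lem:lin}d yields
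\[
g(\tau)-M=\int_{-\infty}^\tau U(\tau,\sigma)S_\eps\,d\sigma,\qquad\|g-M\|\le C\eps .
\]
The assumed bound holds at negative times by Eq.~\eqref{eq:mm}, so by continuity it never fails. The same argument applies with $k+1$ in place of $k$. Using also Lemma~\ref{lem:lin}b--d in the integral, we obtain
\begin{equation}\label{eq:approx}
\|g-M\|_{k+1}\le C\eps,\qquad \weak{(g-M)/\eps-\bar h}=o(1).
\end{equation}
This argument also applies to the stationary solution $g^\hcs$ with $u=0$. It identifies the second limit in Eq.~\eqref{eq:mm} as $h^\hcs$. From now on, $\eta=O(\eps)$ for both choices of $g_0$.

\subsection{Maximising the cooling rate}\label{sec:max}

We first prove the upper bounds in Eq.~\eqref{eq:main}. Define
\[
J_n(\tau)=\int_0^\infty e^{-\Lambda_ns-2nW(\tau-s,\tau)}\,ds>0 .
\]
Equations~\eqref{eq:signs} and \eqref{eq:comp} give
\begin{equation}\label{eq:lead}
a_n[\bar h]\le-cJ_n\quad(2\le n\le n_0),\qquad \mean{\rho,\bar h}\le-cJ_2 .
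\end{equation}
We show that the corrections are small relative to $J_n$.

Let $\mathcal T_j$ be the set of isotropic functions with $|\psi|+[v]|\nabla\psi|\le[v]^j$. Put $h_\eps=(g-M)/\eps$, and let $y$ be either $h_\eps$ or $h_\eps-\bar h$. Define $q$ by
\[
\partial_\tau y=uFy-\Lambda_ny+q .
\]
Since $y\in X$, the distribution $q$ annihilates $1$ and $v^2$. Let a star denote the adjoint for the pairing $\mean{\cdot,\cdot}$. Uniformly in $\psi\in\mathcal T_{k-2}$, we have $\mean{\psi,q}=O(1)$ in the first case. In the second case,
\[
\mean{\psi,q}=\mean{(L^*+\Lambda_n)\psi,h_\eps-\bar h}+\mean{\psi,(\calL-L-uF)h_\eps+S_\eps/\eps-S}=o(1).
\]
Indeed, the first term is $o(1)$ by Eq.~\eqref{eq:approx}. The second is $O(\eps)$, because $\eta=O(\eps)$ and $v',w'$ lie within $\eps|v-w|$ of their elastic values. Duhamel's formula reads
\begin{equation}\label{eq:duh}
\mean{\psi,y(\tau)}=\int_0^\infty e^{-\Lambda_ns}\mean{e^{W(\tau-s,\tau)F^*}\psi,\,q(\tau-s)}ds .
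\end{equation}
Since $e^{WF^*}\ell_n=e^{-2nW}\ell_n$, we get $a_n[h_\eps]=O(J_n)$ and $a_n[h_\eps-\bar h]=o(1)J_n$.

To treat $R$, we need a similar statement for any $\psi\in\mathcal T_4$. We claim that, up to a combination of $1$ and $v^2$, the function $e^{WF^*}\psi$ lies in $Ce^{-4W}\mathcal T_4$. Mehler's formula gives
\[
e^{WF^*}\psi(v)=\Psi(e^{-W}v),\qquad\Psi=\psi*M_{1-e^{-2W}} .
\]
This proves the claim for $W\le1$. For $W\ge1$, the function $\Psi$ is isotropic, and its derivatives of each order are uniformly bounded on the unit ball. Its Taylor polynomial of degree three at the origin is a combination of $1$ and $x^2$. The remainder and its gradient are bounded by $C|x|^4$ and $C|x|^3$ on all of $\mathbb R^3$. Setting $x=e^{-W}v$ proves the claim.

Equation~\eqref{eq:duh} with $n=2$ now gives $\mean{\psi,h_\eps}=O(J_2)$ and $\mean{\psi,h_\eps-\bar h}=o(1)J_2$, uniformly in $\mathcal T_4$. We have
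\[
R[g]-1=\eps\mean{\rho,h_\eps}+\eps^2R(h_\eps,h_\eps),
\]
and both $\rho$ and $|\cdot|^3*h_\eps(\tau)$ lie in $C\mathcal T_4$. The quadratic term is therefore $O(\eps^2J_2)$. With Eq.~\eqref{eq:lead}, we conclude that, for small $\eps$,
\begin{equation}\label{eq:upper}
c\eps J_n\le-a_n[g]\le C\eps J_n,\qquad c\eps J_2\le1-R[g]\le C\eps J_2 .
\end{equation}

\subsection{Minimising the cooling rate}\label{sec:min}

We turn to the lower bounds. Put $\delta=(g-g^\hcs)/\eps$ and $\bar\delta=\bar h-h^\hcs$. Both are bounded in $X$, and $\weak{\delta-\bar\delta}=o(1)$. With $g_0=g^\hcs$ in Eq.~\eqref{eq:diff}, they solve
\begin{equation}\label{eq:delta}
\partial_\tau\delta=\calL\delta+uZ_\eps,\qquad \partial_\tau\bar\delta=(L+uF)\bar\delta+uZ .
\end{equation}
Here $Z_\eps=Fg^\hcs/\eps$ converges in $X$ to $Z=Fh^\hcs$, by Eq.~\eqref{eq:mm}. Let $\psi$ be any of $\ell_2,\dots,\ell_{n_0},\rho$. We shall prove that
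\begin{equation}\label{eq:goal}
\mean{\psi,\delta}\ge c\|\delta\|>0 .
\end{equation}
This gives the lower bounds on $a_n$. It also gives the one on $R$, because $(R[g]-R[g^\hcs])/\eps=2R(G,\delta)=\mean{\rho,\delta}+O(\eps)\|\delta\|$.

\medskip\noindent\emph{Step 1: the size of $\delta$.}
Equation~\eqref{eq:comp} implies
\begin{equation}\label{eq:dbar}
\bar\delta(\tau)\succeq\int_0^\infty\bigl(1-e^{-4W(\tau-s,\tau)}\bigr)\,e^{sL}(-S)\,ds .
\end{equation}
Choose $\tau_0<\tau$ with $W(\tau_0,\tau)=1$. This is possible because $u=\zeta^\st/2$ at negative times. Define
\[
I(\tau)=\lambda\int_0^\infty\min\{W(\tau-s,\tau),1\}\,e^{-\lambda s}ds=\int_{\tau_0}^\tau e^{-\lambda(\tau-\sigma)}u(\sigma)\,d\sigma\ge e^{-\lambda(\tau-\tau_0)} .
\]
Equation~\eqref{eq:dbar} gives $p(\bar\delta)\ge cI$. Equation~\eqref{eq:delta} and Lemma~\ref{lem:lin}c give $\|\bar\delta(\sigma)\|\le Ce^{\lambda(\tau-\sigma)}I(\tau)$ for $\tau_0\le\sigma\le\tau$. Up to $o(1)$, this also bounds $\weak{\delta(\sigma)}$. Inserting it into Lemma~\ref{lem:lin}a and using $\lambda<\kappa$, we find
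\begin{equation}\label{eq:step1}
\|\delta\|\le C_1I+o(1),\qquad p(\delta)\ge c_1I-o(1).
\end{equation}

\medskip\noindent\emph{Step 2: positivity of the source.}
For $x>0$, the function $(e^{xF}h^\hcs-h^\hcs)/x$ belongs to $H$ and has the positive coefficients $(1-e^{-2nx})|a_n[h^\hcs]|/x$. It tends to $Z$ in $X$ as $x\to0$. Applying Lemma~\ref{lem:pos} and passing to the limit gives
\begin{equation}\label{eq:step2}
p(Z)>0,\qquad\mean{\psi,e^{sL}Z}\ge ce^{-\Lambda s},\qquad\Lambda=\max_{n\le n_0}\Lambda_n .
\end{equation}

\medskip\noindent\emph{Step 3: an invariant cone under weak driving.}
Let $\mathcal C=\{h\in X:0<\|h\|\le Bp(h)\}$, with $B$ to be chosen. Take $h\in\mathcal C$ with $p(h)=1$. Consider an interval of length $s\in[r,2r]$ on which $W\le(2r+1)W_*$. By Lemma~\ref{lem:lin}b, the evolutions of $h$ under $\calL$ and under $L$ stay within $C_rB(\eps+W_*)$ of each other in the weak norm. Parts a and c of the lemma then give
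\begin{align*}
\|Uh\|&\le C_0e^{-\lambda s}+CBe^{-\lambda's}+\xi,\\
p(Uh)&\ge e^{-\lambda s}-\xi,\\
\mean{\psi,Uh}&\ge e^{-\lambda s}\mean{\psi,\Phi}-CBe^{-\lambda's}-\xi .
\end{align*}
Here $C_0$ and $C$ do not depend on $B$ or $r$, and $\xi\to0$ as $\eps,W_*\to0$ at fixed $B,r$. Note that $\mean{\psi,\Phi}>0$.

First fix $B\ge4\max\{C_0,\,C_1/c_1,\,\|Z\|/p(Z)\}$. Then choose $r$ large, then $W_*\in(0,1)$ small, and finally $\eps$ small. With these choices $Z_\eps\in\mathcal C$, and
\begin{equation}\label{eq:cone}
Uh\in\mathcal C,\qquad\mean{\psi,Uh}\ge c\|Uh\|>0\qquad\text{for all }h\in\mathcal C .
\end{equation}
Call an interval \emph{quiet} if $W(\sigma-1,\sigma)\le W_*$ at each of its points $\sigma$. By subdivision, Eq.~\eqref{eq:cone} holds over every quiet interval of length at least $r$. For $h=Z_\eps$, its second part also holds over shorter quiet intervals. This follows from Eq.~\eqref{eq:step2} and Lemma~\ref{lem:lin}b, after decreasing $W_*$ and $\eps$.

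\medskip\noindent\emph{Step 4: arbitrary driving.}
Given $\tau$, let $\sigma_0$ be the last time $\sigma\le\tau$ with $W(\sigma-1,\sigma)\ge W_*$. Put $\sigma_0=-\infty$ if there is none.

If $\tau-\sigma_0\le r$, Eqs.~\eqref{eq:dbar} and \eqref{eq:comp} give $\mean{\psi,\delta(\tau)}\ge cW_*e^{-\Lambda(r+1)}-o(1)$. Since $\|\delta\|\le C$, Eq.~\eqref{eq:goal} follows for small $\eps$.

If $\tau-\sigma_0>r$, the interval from $\sigma_0$ to $\tau$ is quiet, and
\begin{equation}\label{eq:rep}
\delta(\tau)=U(\tau,\sigma_0)\delta(\sigma_0)+\int_{\sigma_0}^\tau u(\sigma)\,U(\tau,\sigma)Z_\eps\,d\sigma .
\end{equation}
For finite $\sigma_0$ we have $I(\sigma_0)\ge W_*e^{-\lambda}$, so Eq.~\eqref{eq:step1} gives $\delta(\sigma_0)\in\mathcal C$ for small $\eps$. For $\sigma_0=-\infty$, the first term is absent by Lemma~\ref{lem:lin}d, and $u$ is not identically zero. In both cases, Step~3 applies to every contribution in Eq.~\eqref{eq:rep}. Adding them proves Eq.~\eqref{eq:goal}, and hence Eq.~\eqref{eq:main}.

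\subsection{Ideal bounds: $\chi_{\max}\to\infty$ and $\chi_{\min}=0$}\label{sec:ideal}

It remains to reach a given $T_\fin>0$ together with a given $\mathcal O_\fin\in(\mathcal O[g^\hcs],\mathcal O[M])$. Free cooling from a temperature $T_*$ to $T_\fin$ takes a time $s\ge\eps^{-1}\ln(T_*/T_\fin)$. By Lemma~\ref{lem:lin}d, it ends with $\|\delta\|\le Ce^{-\mu s}$, whatever the earlier history. Fix $T_*>T_\fin$ so large that it always ends with $\mathcal O<\mathcal O_\fin$. Now apply three stages:
\begin{enumerate}
\item Cool freely to a temperature $T_1<\min\{1,T_\fin\}$.
\item Heat with a constant $\chi\ge3T_*^{3/2}$ up to a temperature $T_2\in[T_\fin,T_*]$.
\item Cool freely to $T_\fin$.
\end{enumerate}
Since $\zeta[g]/\zeta^\st=1+O(\eps)$, the derivative of $T$ has a strict sign in each stage. Solutions depend continuously on their data (\ref{app:lin}), so the final value of $\mathcal O$ is continuous in $T_2$.

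For $T_2=T_*$, this value is below $\mathcal O_\fin$. For $T_2=T_\fin$, the last stage is absent. The heating stage has $2W\ge\ln(T_\fin/T_1)$, and its duration $s_{\rm h}$ tends to $0$ as $\chi\to\infty$. Therefore
\[
J_n\le s_{\rm h}+(T_1/T_\fin)^2/\Lambda_n
\]
can be made arbitrarily small. By Eq.~\eqref{eq:upper}, we can fix $T_1$ and $\chi$ so that the final value exceeds $\mathcal O_\fin$. An intermediate $T_2$ then gives exactly $\mathcal O_\fin$. This completes the proof of Theorem~\ref{thm:main}.

By the norm bound in Lemma~\ref{lem:pos}, the same protocols bring $\bar h$ arbitrarily close in $H$ to $0$ or to $h^\hcs$, at any prescribed temperature.

\subsection{Finite bounds on the driving}

With bounded driving, the natural variable is $Y=(a_2[g]-a_2[g^\hcs])/(a_2[g^\st]-a_2[g^\hcs])$. Its denominator is positive by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:finite}
Fix $0<\chi_{\min}<1<\chi_{\max}<\infty$. As $\alpha\to1$, the set of pairs $(T,Y)$ reachable with $\chi_{\min}\le\chi\le\chi_{\max}$ converges in Hausdorff distance to
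\[
\bigl\{(T,Y):\ \chi_{\min}\le T^{3/2}\le\chi_{\max},\quad\chi_{\min}\le YT^{3/2}\le\chi_{\max}\bigr\}.
\]
\end{theorem}

\begin{proof}
We have $dT/dt=\zeta^\st[\chi-(1+O(\eps))T^{3/2}]$. Thus $T^{3/2}$ stays within $O(\eps)$ of $[\chi_{\min},\chi_{\max}]$, and both $u$ and $dT/d\tau$ are $O(\eps)$. Equation~\eqref{eq:rep} holds with $\sigma_0=-\infty$ for any protocol. By Lemma~\ref{lem:lin}b--d,
\[
a_2[\delta(\tau)]=\frac{\zeta^\st}{2T(\tau)^{3/2}}\left[\int_0^\infty\mathcal K(s)\,\chi(\tau-s)\,ds+o(1)\right],\qquad\mathcal K(s)=a_2[e^{sL}Z],
\]
where $\chi$ is regarded as a function of $\tau$. The kernel $\mathcal K$ is integrable, and it is positive by Eq.~\eqref{eq:step2}. Dividing by the same formula for the initial NESS shows that $YT^{3/2}$ is a weighted average of past values of $\chi$, up to $o(1)$. This proves one inclusion.

Conversely, take an interior point $(T_\fin,Y_\fin)$. For small $\eps$, a bang at one of the two bounds reaches $T_\fin$. Then apply $\chi=Y_\fin T_\fin^{3/2}$ during a $\tau$-interval of length $\eps^{-1/2}$. This changes $T$ by $O(\eps^{1/2})$ and gives $Y=Y_\fin+o(1)$.
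\end{proof}

\section{The largest Mpemba effect}\label{sec:mpemba}

Consider two samples $A$ and $B$ with the same $\alpha$, each prepared by an arbitrary protocol. Reset the time to zero and drive both with the same constant intensity $\chi_\fin$. Let $\theta=T_A/T_B-1$ be their relative temperature gap, and define
\begin{equation}\label{eq:Cstar}
C_*=\frac13\int_0^\infty\mean{\rho,e^{sL}(-h^\hcs)}ds=-\frac13\mean{\rho,L^{-2}S}.
\end{equation}

\begin{theorem}\label{thm:mpemba}
Fix $\Theta\ge2$ and assume $0\le\chi_\fin\le\Theta\,T_B(0)^{3/2}$. The following holds as $\alpha\to1$, uniformly in $\chi_\fin$.
\begin{itemize}
\item[a.] Uniformly over all preparations and all times $t>0$, if $\theta(0)>0\ge\theta(t)$, then
\[
\theta(0)+|\theta(t)|\le[C_*+o(1)]\,(1-\alpha^2)^2 .
\]
\item[b.] Fix $x\in(0,C_*)$. For any $T_B(0)>0$ there are preparations with $\theta(0)=x\eps^2$ and $\inf_t\theta(t)=-[C_*-x+o(1)]\eps^2$. For these, sample $A$ is the colder one at all sufficiently late times.
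\end{itemize}
\end{theorem}

\begin{proof}
We use the variables $\tau$, $u$ and $\zeta$ of sample $B$. The condition $\chi_\fin\le\Theta T_B^{3/2}$ persists, since $T_B$ increases whenever equality holds. Hence $u=O(\eps)$. Assume first that $0<\theta(0)\le2C_*\eps^2$.

\medskip\noindent\emph{Evolution of the gap.}
Rescale the velocities of both samples by $T_B^{1/2}$. Let $z$ be the rescaled VDF of $A$ minus that of $B$, and let $G$ be their mean. Then
\[
\partial_\tau z=2Q_\alpha(G,z)-\tfrac12\zeta\,\nabla\cdot(vz)+uFz .
\]
Write $z=\theta\varphi+y$, with $\varphi=(v^2-3)M/2$ and $y\in X$. As long as $|\theta|\le\eps$, Eq.~\eqref{eq:approx} gives $\|G-M\|_{k+1}=O(\eps)$. Taking the second moment and using $R(M,\varphi)=3/4$, we find
\[
\theta'=-\gamma\theta-\tfrac{2\eps}{3}R(G,y),\qquad
\gamma=2u-\zeta+\tfrac{2\eps}3R(G,\varphi)=2u+\tfrac\eps6+O(\eps^2).
\]
In particular, $c\eps\le\gamma\le C_2\eps$. Since $F\varphi=-2\varphi$, the remainder solves $\partial_\tau y=\calL y+\theta q$, with $\beta=\zeta/2$ and
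\[
Ey=\tfrac{2\eps}{3}R(G,y)\varphi,\qquad q=2Q_\alpha(G,\varphi)-\tfrac12\zeta\,\nabla\cdot(v\varphi)+(\gamma-2u)\varphi .
\]
The propagator leaves $X$ invariant, and $q\in X$. Moreover $\|q\|=O(\eps)$, because $2Q_\alpha(M,\varphi)$ is the derivative at $T=1$ of $Q_\alpha(M_T,M_T)=T^{-1}Q_\alpha(M,M)(\cdot/\sqrt T)$. Also $\|y(0)\|=O(\eps)$. Lemma~\ref{lem:lin}d therefore gives
\begin{equation}\label{eq:theta}
\theta'=-\gamma\theta-\eps^2j(\tau)+O(\eps^2)\int_0^\tau e^{-\mu(\tau-\sigma)}|\theta(\sigma)|\,d\sigma,
\end{equation}
where $j=\frac23R\bigl(G,U(\tau,0)y(0)/\eps\bigr)=O(e^{-\mu\tau})$.

Integration yields $\sup|\theta|\le C\eps^2+C\eps\sup|\theta|$. Thus $\theta=O(\eps^2)$, and the condition $|\theta|\le\eps$ never fails. It follows that, for all $\tau\ge0$,
\begin{equation}\label{eq:thetasol}
\theta(\tau)=e^{-\int_0^\tau\gamma}\bigl[\theta(0)-\eps^2\mathcal J(\tau)\bigr]+O(\eps^3),\qquad
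\mathcal J(\tau)=\int_0^\tau e^{\int_0^s\gamma}j(s)\,ds .
\end{equation}
Let $\bar h_A,\bar h_B$ be the first-order responses at the end of the preparations. A dilation by $1+O(\eps^2)$ changes a shape by $O(\eps^2)$ in the weak norm. Hence Eq.~\eqref{eq:approx} gives $\weak{y(0)/\eps-\bar h_A+\bar h_B}=o(1)$. The integrand of $\mathcal J$ is $O(e^{-\mu s/2})$, so Lemma~\ref{lem:lin}b,c gives, uniformly in $\tau$,
\begin{equation}\label{eq:J}
\mathcal J(\tau)=\frac13\int_0^\tau\mean{\rho,e^{sL}(\bar h_A-\bar h_B)}ds+o(1)\le C_*+o(1).
\end{equation}
The inequality uses $\bar h_A-\bar h_B\preceq-h^\hcs$, from Eq.~\eqref{eq:order}, together with Eqs.~\eqref{eq:signs} and \eqref{eq:comp}.

\medskip\noindent\emph{Absence of late crossings.}
Put $\tau_1=\eps^{-1/2}$ and suppose that $|\theta(\tau_1)|\ge c\eps^2$. As long as $|\theta'|\le2C_2\eps|\theta|$ on $[\tau_1,\tau)$, we have
\[
|\theta(\tau)|\ge c\eps^2e^{-2C_2\eps\tau},\qquad|\theta(\sigma)|\le Ce^{2C_2\eps(\tau-\sigma)}|\theta(\tau)|\quad(0\le\sigma\le\tau).
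\]
Equation~\eqref{eq:theta} then gives $|\theta'(\tau)|\le(C_2\eps+Ce^{-\mu\tau_1/2}+C\eps^2)|\theta(\tau)|$. For small $\eps$ this is strictly stronger than the assumed bound, which therefore never fails. Thus $\theta$ does not vanish after $\tau_1$.

\medskip\noindent\emph{Conclusion.}
Fix $x'\in(C_*,2C_*)$. If $\theta(0)=x'\eps^2$, Eqs.~\eqref{eq:thetasol} and \eqref{eq:J} give $\theta\ge c\eps^2$ on $[0,\tau_1]$, so there is never a crossing. Any larger gap must pass through $x'\eps^2$ before it vanishes, and we may count the evolution up to that time as part of the preparation. Since $x'$ is arbitrary, a crossing requires $\theta(0)\le[C_*+o(1)]\eps^2$. Equations~\eqref{eq:thetasol} and \eqref{eq:J} then give
\[
\theta(\tau)\ge\min\{0,\,\theta(0)-C_*\eps^2\}-o(\eps^2),
\]
which proves part a.

For part b, use Section~\ref{sec:ideal} to prepare $\bar h_A=o(1)$ and $\bar h_B=h^\hcs+o(1)$ at the prescribed temperatures. Then $\mathcal J(\tau_1)=C_*+o(1)$ and $\theta(\tau_1)=[x-C_*+o(1)]\eps^2$. There is no later crossing, and part a gives the matching bound on the infimum.
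\end{proof}

By the proof of Lemma~\ref{lem:pos}, every Sonine truncation gives a rigorous lower bound for $C_*$ and for $-a_2[h^\hcs]$. For the modes $n=2,3$, Eqs.~\eqref{eq:genD} and \eqref{eq:genS} give
\[
D=\begin{pmatrix}1&-1/4\\-1/4&31/16\end{pmatrix},\qquad
-\mean{\ell_n,S}=\left(\tfrac18,\tfrac1{64}\right),\qquad
\mean{\rho,M\ell_n}=\left(\tfrac3{16},\tfrac1{64}\right).
\]
Applying $D^{-1}$ to these two vectors gives $(\frac{21}{160},\frac1{40})$ and $(\frac{47}{240},\frac1{30})$. Consequently,
\begin{equation}\label{eq:numbers}
\lim_{\alpha\to1}\frac{-a_2[g^\hcs]}{\eps}\ge\frac{21}{160},\qquad
C_*\ge\frac13\left(\frac{15}{8}\cdot\frac{21}{160}\cdot\frac{47}{240}+\frac{35}{16}\cdot\frac1{40}\cdot\frac1{30}\right)=\frac{3073}{184320}.
\end{equation}
The first Sonine approximation keeps only $n=2$, and gives $1/8$ and $15/1024$, respectively.

\section{Breakdown of the constraint near $\alpha_c$}\label{sec:fail}

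In the first Sonine approximation, the kurtosis never changes sign, and it vanishes identically at $\alpha_c=1/\sqrt2$~\cite{source}. Neither property holds for Eq.~\eqref{eq:bfp}.

\begin{theorem}\label{thm:fail}
There is $\alpha_1<\alpha_c$ such that, for $\alpha_1<\alpha<\alpha_c$, both positive and negative values of $a_2$ are reachable from any NESS in $\mathcal S$. In particular, the reachable values do not all lie between $0$ and $a_2^\hcs$, whatever the sign of the latter. At $\alpha=\alpha_c$, negative values are reachable.
\end{theorem}

\begin{proof}
Apply a constant $\chi$ during the physical time $T_0/(\zeta^\st\chi)$. By the Povzner inequality~\eqref{eq:povzner}, the moments are bounded independently of $\chi\ge1$. The collision term in Duhamel's formula therefore vanishes as $\chi\to\infty$, and the final state tends to $g^\st*M_{T_0}$ in every $L^1_j$. Its shape tends to $M$ as $T_0\to\infty$. By continuous dependence on the data, it suffices to find the stated signs along free cooling from $M$.

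Along that solution, Eq.~\eqref{eq:scaled} gives
\[
\frac{da_2}{d\tau}=\frac1{15}\mean{v^4,Q_\alpha(g,g)}+2\zeta[g](1+a_2),\qquad\partial_\tau g(0)=S_\eps .
\]
By Eq.~\eqref{eq:genS}, $a_2'(0)=\eps(1-2\alpha^2)/15$. Thus $a_2$ is initially positive for $\alpha<\alpha_c$.

At $\alpha_c$ we have $\eps=1/2$, and the first generating function in Eq.~\eqref{eq:genS} becomes
\[
\frac y4\left[\sqrt{1-\Bigl(\frac{y}{4-y}\Bigr)^2}-1\right].
\]
Hence $a_n[S_\eps]=0$ for $n\le2$ and $a_n[S_\eps]<0$ for all $n\ge3$. Since $S_\eps\in H$, Parseval's identity gives
\[
15\,a_2''(0)=\sum_{n\ge3}\Gamma_n\,a_n[S_\eps],\qquad\Gamma_n=\mean{v^4,2Q_\alpha(M,M\ell_n)}+5\mean{\rho,M\ell_n}.
\]
By Eqs.~\eqref{eq:genS} and \eqref{eq:gen4},
\[
\sum_n\Gamma_nx^n=\sqrt{1-x/2}\,\Bigl[5x-\bigl(\tfrac{35}4+2\sqrt2\bigr)x^2\Bigr].
\]
Write $\sqrt{1-x/2}=1-\sum_{i\ge1}d_ix^i$, where the $d_i$ are positive and decreasing. For $n\ge3$,
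\[
\Gamma_n=\bigl(\tfrac{35}4+2\sqrt2\bigr)d_{n-2}-5d_{n-1}>0 .
\]
Therefore $a_2'(0)=0$ and $a_2''(0)<0$ at $\alpha_c$.

The time derivatives of $f$ are iterated collision integrals, which are controlled by moments. So $a_2(\tau)=a_2'(0)\tau+a_2''(0)\tau^2/2+O(\tau^3)$ for small $\tau$, uniformly in $\alpha$. Both coefficients are Gaussian integrals that depend continuously on $\alpha$. At a fixed small time, $a_2$ is thus negative for all $\alpha$ near $\alpha_c$.
\end{proof}

\section{Discussion}\label{sec:disc}

For weakly inelastic hard spheres in three dimensions, the reachable-state constraint of Ref.~\cite{source} is an exact property of the homogeneous kinetic equation, provided its endpoint is the true HCS value. By Eq.~\eqref{eq:numbers}, the reachable interval of $a_2$ is at least $5\%$ longer than its first Sonine estimate in the limit $\alpha\to1$. In the same limit, the largest Mpemba effect exceeds its first Sonine estimate by more than $13\%$.

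The order $(1-\alpha^2)^2$ in Theorem~\ref{thm:mpemba} has a simple origin. One factor of $\eps$ is the largest difference of shapes that the thermostat can prepare. The other is the fraction of energy lost during the few collisions over which that difference survives.

Several questions remain open. We do not know whether the kurtosis constraint holds on most of the interval $(\alpha_c,1)$, or at strong inelasticity. For finite bounds, Theorem~\ref{thm:finite} is asymptotic and does not identify an exactly optimal protocol at fixed $\alpha$. Other dimensions and spatially inhomogeneous states are not covered here.

\appendix

\section{Generating functions}\label{app:gen}

For small $|x|$, we have $e_x\equiv M_{1-x}/M=\sum_n\ell_nx^n$. We fix $\omega$ and split each velocity into normal and transverse components, labelled $\omega$ and $\perp$. The function $e_x$ factorises over components. If $v_\omega$ and $w_\omega$ are independent centred Gaussians with variances $T_1$ and $T_2$, the average of $b$ is $\sqrt{(T_1+T_2)/2}$.

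\medskip\noindent\emph{The elastic operator.}
Put $z=xy$. Then $M_{1-x}e_y=(1-z)^{-3/2}M_{T'}$, with $1+T'=(2-x-y)/(1-z)$ and one factor $(1-z)^{-1/2}$ per component. An elastic collision exchanges the normal components. Draw $v$ from $M_{1-x}$ and $w$ from $M$. The averages of $be_y(v)$, $be_y(w)$, $be_y(v')$ and $be_y(w')$ are then $\sqrt{1-(x+y)/2}$ times
\[
(1-z)^{-2},\qquad1,\qquad(1-z)^{-1},\qquad(1-z)^{-1},
\]
respectively. Subtracting the last two from the first two gives Eq.~\eqref{eq:genD}.

\medskip\noindent\emph{The source and the cooling rate.}
Draw both velocities from $M$. In terms of independent standard Gaussians $P$ and $P'$, we have $v'_\omega=(P-\alpha P')/\sqrt2$ and $b=\sqrt{\pi/2}\,|P'|$. Averaging $e_y(v')$ over $v_\perp$ and $P$ gives
\[
(1-y/2)^{-1/2}\exp\left[-\frac{\alpha^2yP'^2}{2(2-y)}\right].
\]
Multiplying by $b$ and averaging over $P'$ gives $\sqrt{1-y/2}\,/(1-\eps y/2)$. The loss term is the same expression with $\eps=0$. The drift term in $S_\eps$ equals $-\eps M\ell_1/3$ and contributes $-\eps y/2$. This proves the first formula in Eq.~\eqref{eq:genS}. The second follows from $R(M,M_T)=[(1+T)/2]^{3/2}$.

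The density of $v'_\omega$, weighted by $b$, is proportional to $\int|P'|\exp[-P'^2/2-(\sqrt2v'_\omega+\alpha P')^2/2]\,dP'$. This function and its derivatives in $(\alpha,v'_\omega)$ are bounded by polynomials times $\exp[-(v'_\omega)^2/(1+\alpha^2)]$. Hence $Q_\alpha(M,M)$ is smooth in $\alpha\in[0,1]$, with values in $\mathcal S$ and in $L^2(M^{-1})$. It vanishes at $\alpha=1$, which gives the expansion of $S_\eps$.

\medskip\noindent\emph{The fourth moment.}
Put $V=(v+w)/2$ and $q=v-w$. A collision changes $v^4+w^4$ by
\[
-\eps q_\omega^2\bigl(V^2+q^2/4+2V_\omega^2\bigr)+\eps^2q_\omega^4/8-4(1+\alpha)\,q_\omega V_\omega\,V_\perp\cdot q_\perp .
\]
Draw $v$ from $M_{1-x}$ and $w$ from $M$, and put $s=2-x$. Each component of $q$ has variance $s$. The vector $V+xq/(2s)$ is independent of $q$, with variance $(1-x)/s$ per component. The weight $b$ has mean $\sqrt{1-x/2}$. Averages under the normalised weight are
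\begin{gather*}
\overline{q_\omega^2}=2s,\qquad\overline{q_\omega^4}=8s^2,\qquad\overline{q_\omega^2V_\omega^2}=2(1-x+x^2),\\
\overline{q_\omega V_\omega}=\overline{V_\perp\cdot q_\perp}=-x,\qquad\overline{V_\perp^2+q_\perp^2/4}=s .
\end{gather*}
Normal and transverse variables remain independent. Therefore
\begin{equation}\label{eq:gen4}
\mean{v^4,2Q_\alpha(M,M_{1-x})}=-\sqrt{1-x/2}\,\Bigl\{\eps\bigl[6(1-x+x^2)+(3+\alpha^2)(2-x)^2\bigr]+4(1+\alpha)x^2\Bigr\}.
\end{equation}

\section{Moment bounds and proof of Lemma~\ref{lem:lin}}\label{app:lin}

\noindent\emph{Moments.}
We write $m_j=\int|v|^j|h|\,dv$ for the function $h$ under consideration. For $j\ge3$, the Povzner inequality (compare Ref.~\cite{gpv}) states that, uniformly in $\alpha\in[0,1]$,
\begin{equation}\label{eq:povzner}
\int b\,\bigl(|v'|^j+|w'|^j-|v|^j-|w|^j\bigr)\,d\omega\le-c\bigl(|v|^{j+1}+|w|^{j+1}\bigr)+C\bigl(|v|^j|w|+|v||w|^j\bigr).
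\end{equation}
Indeed, the left side is symmetric, locally Lipschitz and homogeneous of degree $j+1$. It is strictly negative for $w=0\ne v$, because then $|v'|^2+|w'|^2\le|v|^2$, with both terms positive for almost every $\omega$. Comparison with $w=0$ proves the inequality for $|w|\le|v|$, and symmetry gives the rest.

For a solution of Eq.~\eqref{eq:scaled} with bounded $\zeta[g]$, it follows that
\begin{equation}\label{eq:mom}
m_j'\le-cm_{j+1}+Cm_j+ju\,[(j+1)m_{j-2}-m_j].
\end{equation}
H\"older's inequality gives
\begin{equation}\label{eq:holder}
m_{j+1}\ge m_j(m_j/m_0)^{1/j},\qquad m_{j-2}\le m_j(m_0/m_j)^{2/j}.
\end{equation}
So the right side of Eq.~\eqref{eq:mom} is negative once $m_j$ exceeds a constant independent of $u$.

\medskip\noindent\emph{The linear problem.}
Write $2Q_\alpha(G,h)=K_{\alpha,G}h-\nu_Gh$, where $\nu_G(v)=\iint bG(w)\,d\omega\,dw$. Denote by $K_{\alpha,G}(v)$ the image under $K_{\alpha,G}$ of a unit mass at $v$. It is the sum of the images of $bG(w)\,d\omega\,dw$ under $v'$ and $w'$, minus its image under $w$. Its total variation is at most $3\nu_G(v)$. By Eq.~\eqref{eq:povzner},
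\begin{equation}\label{eq:linpov}
m_k\bigl(K_{\alpha,G}(v)\bigr)-\nu_G(v)|v|^k\le-c|v|^{k+1}+C[v]^k,
\end{equation}
with $C$ controlled by $\|G\|_{k+1}$. Kato's inequality, which amounts to multiplying the equation by $\operatorname{sgn}h$, then gives a Gronwall bound for $m_0+m_k$. This proves uniqueness for the linear problem. Applied to the difference of two solutions of Eq.~\eqref{eq:bfp}, with $G$ their mean, it gives uniqueness and continuous dependence for every $\alpha$.

To construct the propagator, restrict the kernel $b$ to $|v-w|\le N$. The collision terms and $E$ are then bounded perturbations of an explicit drift--diffusion. The Gronwall bound is uniform in $N$. For data in $L^1_{k+2}$, the solutions form a Cauchy sequence in $L^1_k$ as $N\to\infty$. General data follow by density.

\medskip\noindent\emph{Part a.}
The map $(\alpha,v)\mapsto K_{\alpha,M}(v)$ is continuous in the norm of $L^1_k$ at every point $(1,v)$. To see this, note that for $\alpha=1$ the maps $(w,\omega)\mapsto v'$ and $(w,\omega)\mapsto w'$ are submersions, unless $v-w$ is parallel or orthogonal to $\omega$. Discard a neighbourhood of this null set and the Gaussian tail, at an arbitrarily small cost. On the remaining compact set, a partition of unity and the implicit function theorem give image densities that vary continuously in $L^1$.

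Fix $\iota\in(0,1)$. Choose a continuous, compactly supported cutoff $0\le\vartheta\le1$ such that $3(1-\vartheta)\nu_G\le\iota[v]^k$ whenever $\eta\le1$. By the continuity just proved, there is an operator $A$ with kernel in $C_c^\infty(\mathbb R^6)$ such that $\|\vartheta(v)K_{1,M}(v)-A(v)\|\le\iota$ for all $v$. For small $\eta$, the same holds for $K_{\alpha,G}$, with $2\iota$ in place of $\iota$.

Let $V$ be the propagator of $\calL-A$. Along its solutions, Kato's inequality and Eq.~\eqref{eq:linpov} give
\begin{align*}
m_0'&\le-m_0/\sqrt2+C(\iota+\eta)(m_0+m_k),\\
m_k'&\le-cm_{k+1}+C(m_0+m_k)+ku\,[(k+1)m_{k-2}-m_k],
\end{align*}
with $c$ and $C$ independent of $\iota$. By Eq.~\eqref{eq:holder}, there is $\Omega$, independent of $\iota$ and $u$, such that $m_k'\le-m_k$ whenever $m_k\ge\Omega m_0$. Since $\kappa<1/\sqrt2$, we can now choose $\iota$, and then $\eta$, so that $m_0'\le-\kappa m_0$ whenever $m_k\le\Omega m_0$. The equivalent norm $\max\{m_0,m_k/\Omega\}$ thus decays at rate $\kappa$, and
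\begin{equation}\label{eq:V}
\|V(\tau,\sigma)h\|\le Ce^{-\kappa(\tau-\sigma)}\|h\| .
\end{equation}
Duhamel's formula and $\|Ah\|\le C\weak h\le C\|h\|$ prove part a. This argument is valid for every $k\ge3$.

\medskip\noindent\emph{Part b.}
Let $\psi$ be a test function for the weak norm, and put $\psi_\sigma=U_0(\tau,\sigma)^*\psi$. We claim that
\begin{equation}\label{eq:dual}
|\nabla^i\psi_\sigma|\le C_r[v]^{3+i},\qquad i=0,1,2,\quad0\le\tau-\sigma\le r,
\end{equation}
uniformly in $u$. By part a and duality, $U_0^*$ is bounded on functions of growth $[v]^j$, for $j=3,4,5$. This gives the case $i=0$.

Next, $\partial_lF^*=(F^*-1)\partial_l$, so differentiating the thermostat term only adds damping. Translation invariance gives $\partial_lL^*=L^*\partial_l+L_l^*$, where $L_l=2Q_1(\partial_lM,\cdot)$. The operator $L_l^*$ raises the growth by one power of $[v]$, as does its analogue with second derivatives of $M$. Two applications of Duhamel's formula prove Eq.~\eqref{eq:dual}. The differentiations are justified with the kernel restricted to $|v-w|\le N$. This restriction preserves translation invariance, and the norm $\max\{m_0,m_j/\Omega\}$ grows at a rate independent of $N$ and $u$.

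For evolutions starting at $\tau_0=\tau-s$, we have
\begin{align*}
\mean{\psi,Uh-U_0h}&=\int_{\tau_0}^\tau\mean{\psi_\sigma,(\calL-L-uF)U(\sigma,\tau_0)h}d\sigma,\\
\mean{\psi,U_0h-e^{sL}h}&=\int_{\tau_0}^\tau u(\sigma)\mean{F^*\psi_\sigma,e^{(\sigma-\tau_0)L}h}d\sigma .
\end{align*}
The post-collisional velocities differ from their elastic values by at most $\eps|v-w|$. By Eq.~\eqref{eq:dual} and $k\ge6$, the first integrand is bounded by $C_r\eta\|h\|$. The second is bounded by $C_ru\|h\|$. This proves part b. Equation~\eqref{eq:dual} also gives the weak continuity of $e^{sL}$ stated in part c.

\medskip\noindent\emph{Part c.}
Let $\Pi$ be the projection onto $X$ that averages over rotations and removes the components along $M$ and $M\ell_1$. It commutes with $L$ and $F$, and $\Pi A$ maps $L^1_k$ boundedly into $H\subset X$. Let $V_0$ be the propagator of $L+uF-A$. For $h\in X$,
\[
U_0(\tau,\tau_0)h=\Pi V_0(\tau,\tau_0)h+\int_{\tau_0}^\tau U_0(\tau,\sigma)\,\Pi AV_0(\sigma,\tau_0)h\,d\sigma .
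\]
Lemma~\ref{lem:pos}, Eq.~\eqref{eq:V} and $\lambda\le8/15<\kappa$ give the first estimate.

On $H$, we have $e^{sL}=e^{-\lambda s}(\Phi,\cdot)_H\Phi+O(e^{-\lambda's})$ for some $\lambda'\in(\lambda,\kappa)$. Substituting this into the same formula with $u=0$ gives the second estimate, with
\[
p(h)=\int_0^\infty e^{\lambda\sigma}\bigl(\Phi,\Pi AV_0(\sigma,0)h\bigr)_H\,d\sigma .
\]
Choose $\psi_0\in C_c^\infty$ with $\mean{\psi_0,\Phi}=1$. Then $p(h)=\lim_{s\to\infty}e^{\lambda s}\mean{\psi_0,e^{sL}h}$, uniformly on bounded subsets of $X$. Hence $p$ is weakly continuous on those subsets. The same limit shows that $p=(\Phi,\cdot)_H$ on $H$ and that $p(e^{sL}h)=e^{-\lambda s}p(h)$.

\medskip\noindent\emph{Part d.}
For $h\in X$, parts a--c give $\|U(\tau+r,\tau)h\|\le(Ce^{-\lambda r}+C_r\eta)\|h\|$. Choose $r$ large and then $\eta$ small, so that this factor is at most $1/2$. Since $X$ is invariant, iteration proves part d. \qed

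\end{document}
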